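\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{Learning from the aggregate in the minority game:\\
A volatility plateau and its duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minority game with $N$ agents, a fixed number $S\ge2$ of
random strategies per agent, and a large number $P$ of exogenous states, one of
which is drawn in each round after the strategies are chosen. Each agent knows
her own strategies and the past states and aggregates. Otherwise she may follow
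any rule, with unlimited memory and computing power. For $P\le N\le e^{cP}$ we
prove that, with probability at least $1-e^{-cP}$, the volatility stays above
$cP/\ln(eN/P)$ during the first $cP^2/\ln N$ rounds, where $c>0$ depends only
on $S$. For $N\le e^{\sqrt P}$ the height of this plateau is sharp up to a
constant: an explicit rule reaches it, with probability at least $0.9$, in
$O(P\ln P\ln(eN/P))$ rounds. When $N/P$ is large and $N$ is polynomial in $P$,
its duration is sharp up to a factor $O(\ln\ln(N/P))$. The obstacle is that
agents see only the sum of their actions. If individual actions were public,
$O(P\ln P)$ rounds would suffice to reach the global optimum.
\end{abstract}

\section{Introduction}

The El Farol problem \cite{Arthur} and the minority game \cite{CZ} ask how well
a crowd of heterogeneous agents can coordinate when its members are linked only
by the sum of their actions. Marsili, Challet and Zecchina \cite{MCZ} found that
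the answer is very sensitive to the way agents learn. Agents who correct their
scores for their own impact on the aggregate produce much smaller fluctuations
than price takers, and with the full correction they settle on a Nash
equilibrium. Learning takes place on a time scale of $P$ rounds, where $P$ is
the number of states of the world.

If a small dose of sophistication helps so much, how much more can be gained?
Ref.~\cite{MCZ} leaves a great deal of room. Its lower bound on the volatility
$\sigma^2$ of Nash equilibria is zero when $\alpha=P/N$ is small, and so is its
approximate, replica symmetric value of $\sigma^2/N$ for any positive
correction. Later work refined the description of the equilibria \cite{DM} and
solved the dynamics of many specific rules \cite{Coolen}. For a related game,
Garnier-Brun, Benzaquen and Bouchaud \cite{GBB} argued that cleverer rules would
not bring agents to the optimum. We know of no earlier proof of such a statement
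in either game. Here we give one for the minority game with exogenous
information, and we determine how long the obstruction lasts.

The closest rigorous work concerns the balancing of $N$ random vectors in
dimension $P$ by a single algorithm, in the maximum norm. Online algorithms reach
a squared discrepancy of order $P$ \cite{BS} and no less \cite{GKPX2}; see
\cite{FJLN} for the mean-field limit. Gamarnik, K{\i}z{\i}lda\u g, Perkins and
Xu \cite{GKPX1} found an overlap gap which, at small fixed $\alpha$, stops
algorithms that are stable under perturbations of the input. In our units their
barrier lies at $P/\ln(N/P)$, so this scale is theirs. A learning rule, however,
need be neither online nor stable.

Our bound is one of communication. This approach to the speed of learning in
games was developed, for worst-case payoffs, by Hart and Mansour \cite{HM}, and
a quadratic one-way bound for finding approximate null vectors is due to Dagan,
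Kur and Shamir \cite{DKS}. Two difficulties are specific to a market. We cannot
merge the agents into two parties, because a party which holds many strategies
can optimize over them in silence. Nor can we count the bits that agents send,
because after $SP$ rounds each has sent enough to describe all her strategies.
The proof must use the fact that these bits are added up.

Write $\lambda=\ln(eN/P)$. For fixed $S$ and large $P$ we obtain the following.
\begin{enumerate}
\item For $P\le N\le e^{cP}$, no rule based on an agent's own strategies and on
the public history brings $\sigma^2$ below $cP/\lambda$ within $cP^2/\ln N$
rounds, except with exponentially small probability. The constant $c$ does not
depend on $N$ or on $\alpha$. This is the main result.
\item For $N\le e^{\sqrt P}$, a rule in which each agent changes strategy at
most once reaches $\sigma^2=O(P/\lambda)$ in $O(\lambda P\ln P)$ rounds, with
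probability at least $0.9$.
\item In the same range, another rule reaches $\sigma^2\le e^{-\kappa}P$ in
$O(\kappa P^2/\ln P)$ rounds with probability at least $0.8$, provided that
$1\le\kappa\le\frac1{10}\ln P$ and that $N/P$ exceeds a constant times $\kappa$.
\end{enumerate}
At small fixed $\alpha$, then, the best attainable $\sigma^2/N$ falls to order
$\alpha/\ln(1/\alpha)$ within $O(P\ln P)$ rounds and stays there for a time of
order $P^2/\ln P$. Only afterwards can agents reach the best equilibria, whose
volatility per agent is exponentially small in $1/\alpha$.

\section{The game: strategies, information and rules}

\subsection{The stage game}

We use the model of \cite{MCZ}. Agent $i\in\{1,\dots,N\}$ owns $S\ge2$
strategies $a_{1,i},\dots,a_{S,i}\in\{\pm1\}^P$. They are the columns of her
\emph{table} $X_i$. All entries of all tables are independent fair signs.

A \emph{profile} $s$ selects a strategy $s_i$ for each agent. We identify it
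with the vector in $\{0,1\}^{SN}$ that has one unit entry per agent. With
$X=(X_1,\dots,X_N)$, the aggregates in the $P$ states form the vector
$Xs=\sum_i a_{s_i,i}$. In state $\mu$ agent $i$ earns $-a^\mu_{s_i,i}(Xs)^\mu$.
The total loss, averaged over states, is the volatility
\begin{equation}
\sigma^2(s)=|Xs|^2/P,
\end{equation}
where $|\cdot|$ is the Euclidean norm. When one agent deviates, her average
payoff changes by minus one half of the change in $\sigma^2$. The minimizers of
$\sigma^2$ are therefore Nash equilibria.

\subsection{The repeated game}

In round $t$ the agents first choose a profile $s(t)$. A uniform state $\mu(t)$
is then drawn, independently of everything else, and both $\mu(t)$ and
$A(t)=(Xs(t))^{\mu(t)}$ are published. We put $\sigma^2(t)=\sigma^2(s(t))$, so
that $\E\sigma^2(t)=\E A(t)^2$.

A \emph{learning rule} specifies each $s_i(t)$ as an arbitrary function of $i$,
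of the table $X_i$, of the pairs $(\mu(t'),A(t'))$ with $t'<t$, and of a shared
random seed which is independent of the tables and of the states. Agents may
thus agree on any convention before they receive their tables, and they may
sacrifice payoff in order to signal.

The naive and the sophisticated agents of \cite{MCZ} follow rules of this kind,
whatever their learning rates and their reward $\eta$ for the played strategy.
So do agents who use only the sign of $A(t)$.

\section{Global efficiency under arbitrary learning}

Throughout, $\lambda=\ln(eN/P)$.

\begin{theorem}\label{lower}
For each $S\ge2$ there is $c>0$ such that the following holds for $P\ge1/c$ and
$P\le N\le e^{cP}$. Under any learning rule, with probability at least
$1-e^{-cP}$,
\[
\sigma^2(t)\ge \frac{cP}{\lambda}\qquad\text{for all }t\le\frac{cP^2}{\ln N}.
\]
\end{theorem}

In the next two statements $C$ is a large absolute constant and $P\ge C$.

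\begin{theorem}\label{reach}
If $P\le N\le e^{\sqrt P}$, there is a learning rule under which, with
probability at least $0.9$, $\sigma^2(t)\le CP/\lambda$ for all
$t\ge C\lambda P\ln P$.
\end{theorem}

\begin{theorem}\label{leave}
If $1\le\kappa\le\frac1{10}\ln P$ and $C\kappa P\le N\le e^{\sqrt P}$, there is
a learning rule under which, with probability at least $0.8$,
$\sigma^2(t)\le e^{-\kappa}P$ for all $t\ge C\kappa P^2/\ln P$.
\end{theorem}

Suppose that $N/P$ exceeds a suitable constant and that $N$ is at most a fixed
power of $P$. Then Theorem \ref{leave} applies with $\kappa=\ln(2\lambda/c)$,
and it shows that the duration in Theorem \ref{lower} cannot be extended by more
than a factor $O(\ln\lambda)$.

\section{Why the aggregate is not enough}\label{sec:lower}

We now prove Theorem \ref{lower}. To each group of agents we attach, at each
time, a short list of profiles. Outside this list the group's contribution to
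the aggregate cannot be predicted accurately. We then find a round at which the
final profile is about to enter the list of one group but is not in the list of
another. The first group lets us guess the choice of every other agent from that
agent's own table. If the final volatility were small, this guess would predict
the contribution of the second group.

A \emph{group} is any set $\cC$ of agents. Its tables and its part of a profile
are denoted by $X_\cC$ and $s_\cC$.

\subsection{Bets and lists}

In this subsection the group is fixed and we drop the subscript. A \emph{bet}
$(f,z)$ consists of a target $z\in\{-N,\dots,N\}^P$ and, for each agent $i$ of
the group, a map $f_i$ from tables to $\{1,\dots,S\}$. It produces the profile
$f(X)=(f_i(X_i))_i$. Given parameters $\rho$ and $D$, the bet \emph{wins} if
\[
|Xf(X)-z|^2\le\rho DP .
\]

\begin{lemma}\label{bets}
There are $\rho,\gamma\in(0,1]$, depending only on $S$, with the following
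property. Let $D>0$, $\ln N\le\gamma P$ and $1\le k\le\gamma P$, and fix $k$
bets. The probability that they all win, and that each of their profiles is at
squared distance at least $D$ from the linear span of the others, is at most
$2e^{-\gamma kP}$.
\end{lemma}

The calculation is in Appendix \ref{app:bets}. We fix these $\rho,\gamma$ and,
for a small $\eps\le\gamma/100$ chosen below, we set
\begin{equation}\label{par}
m=\lceil\eps P\rceil,\qquad D=\frac{\eps P}{\lambda},\qquad
K=\frac{\gamma mP}{8},\qquad L=\frac{\gamma P}{600}.
\end{equation}
A \emph{tube} is the set of profiles at squared distance less than $D$ from some
given subspace of dimension at most $m$.

\begin{lemma}\label{tube}
A tube contains at most $2\cdot4^m\,(eSN/16D)^{16D}$ profiles.
\end{lemma}

\begin{proof}
We use Theorem 1.1 of Guruswami and Sinop \cite{GS}: for $r\ge m$, a real matrix
has $r$ columns such that projecting all its columns on their span gives a
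squared Frobenius error at most $(r+1)/(r+1-m)$ times that of the best
approximation of rank $m$.

Apply it with $r=2m$ to the matrix whose rows are the profiles of the tube,
padded with zeros to length $SN$. We get a linear function of $2m$ coordinates
which reconstructs these profiles with mean squared error at most $2D$. For at
least half of them the squared error is at most $4D$, so that rounding to
$\{0,1\}$ leaves at most $16D$ wrong coordinates. Such a profile is determined
by its $2m$ chosen coordinates and by the set of wrong ones.
\end{proof}

By \eqref{par}, $16D\ln(eSN/16D)\le16\eps P\,(2+\ln(S/\eps))$. We can therefore
fix $\eps=\eps(S)$ so that, for large $P$, any $P$ tubes together contain at
most $e^{L/2}$ profiles. A \emph{list} is a set of at most $e^{L/2}$ profiles.
We take $c$ in Theorem \ref{lower} small enough that $NS\le e^{L/2}$.

The next lemma says that an amount $K$ of information makes only one list of
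profiles predictable. It plays the part of the density-restoring partitions of
communication complexity \cite{GPW}. Its proof combines independent replicas
with Jensen's inequality, as do overlap gap arguments \cite{GSud,GKPX2}.

\begin{lemma}\label{lists}
Let $\Omega$ be a set of values of $X$ with $\Pr(\Omega)\ge e^{-K}$. There is a
random map $\cK$ from $\Omega$ to lists, independent of $X$, such that every bet
satisfies
\[
\Pr\bigl(\text{the bet wins and }f(X)\notin\cK(X)\bigm|X\in\Omega\bigr)
\le13\,e^{-\gamma P/8}.
\]
\end{lemma}

\begin{proof}
There are finitely many bets and finitely many maps. By the minimax theorem it
is enough to find, for each distribution $\nu$ on bets, one map which satisfies
the bound on average over $\nu$.

For each $X$, give a profile $s$ the mass
$\nu\{(f,z)\text{ wins and }f(X)=s\}$. As long as some tube carries more than
half of the remaining mass, remove it, and stop after at most $P$ removals. Let
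$\cK(X)$ be the union of the removed tubes and let $r(X)$ be the remaining mass.
We must bound $\E[r(X)\mid\Omega]$. Call $X$ \emph{spread} if $r(X)>2^{-P}$. In
that case the procedure stopped early, so no tube carries more than half of
$r(X)$.

Fix a spread $X$ and draw $m$ independent bets from $\nu$. With probability
$r(X)^m$ they all win and have profiles outside $\cK(X)$. Given this, the
profiles are independent, and each is at squared distance at least $D$ from the
span of the others with probability at least $1/2$. So with conditional
probability at least $1/3$, at least $k=\lceil m/4\rceil$ of them have this
property. Now average over $X$, and apply Lemma \ref{bets} to each of the at
most $2^m$ sets of $k$ bets:
\[
\tfrac13\,\E\bigl[r(X)^m\mathbf 1_{\rm spread}\bigr]\le2^{m+1}e^{-\gamma mP/4}.
\]
Conditioning on $\Omega$ costs at most a factor $e^K=e^{\gamma mP/8}$. Jensen's
inequality then gives
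$\E[r(X)\mathbf 1_{\rm spread}\mid\Omega]\le12e^{-\gamma P/8}$. The other
values of $X$ contribute at most $2^{-P}$.
\end{proof}

\subsection{What the market reveals about a group}

Fix $0\le T\le cP^2/\ln N$ and let $s=s(T+1)$. Condition on the seed and on
$\mu(1),\dots,\mu(T)$. The action of agent $i$ in a round $t\le T$ is then a
function of $X_i$ and of the history $h_{t-1}=(A(1),\dots,A(t-1))$, and $s_i$ is
a function of $X_i$ and $h_T$. These functions can be evaluated on any table and
any history, whether or not the two are consistent. We call this
\emph{replaying} the history.

Let $A_\cC(t)$ be the sum of the actions in a group $\cC$. For $1\le t\le T$,
the \emph{view} of $\cC$ at time $t$ is
$(h_{t-1},A_\cC(1),\dots,A_\cC(t))$. The \emph{cell} of a view is the set of
values of $X_\cC$ which produce these partial sums when $h_{t-1}$ is replayed.
A cell is \emph{large} if its probability is at least $e^{-K}$. We need two
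facts.

\emph{(a) Given $h_t$ and the tables outside $\cC$, the view of $\cC$ at time
$t$ is determined, and $X_\cC$ is uniform on its cell.} Indeed the partial sums
of the outsiders are obtained by replay, and those of $\cC$ by subtraction. By
induction on the round, a value of $X_\cC$ leads to the history $h_t$ if and
only if it lies in that cell.

\emph{(b) For given $\cC$ and $t$, the cell of the actual view is large with
probability at least $1-e^{-K/2}$.} There are at most $(N+1)^{2T}$ views, and a
view is no more probable than its cell. Since $K\ge\gamma\eps P^2/8$, we have
$(N+1)^{2T}\le e^{K/2}$ for small $c$.

For every group, every time $1\le t\le T$ and every view with a large cell, draw
an independent map from Lemma \ref{lists}. These maps serve only the analysis.
Let $\cK_{\cC,t}$ be the list which the map of the current view assigns to
$X_\cC$, or the empty list if the cell is not large. At the two ends put
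\[
\cK_{\cC,0}=\emptyset,\qquad\cK_{\cC,T+1}=\{s_\cC\}.
\]
We say that $\cC$ is \emph{settled} at time $t$ if $s_\cC\in\cK_{\cC,t}$. A
group can compute its own next partial sum, and this gives a third fact.

\emph{(c) For $0\le t\le T$, the list $\cK_{\cC,t+1}$ is a function of $X_\cC$,
of $h_t$ and of the maps drawn for time $t+1$.} By replay, this function is
defined for every value of $X_\cC$.

\subsection{From a group to single agents}

A typical settled group can also guess the choices of the agents outside it, one
agent at a time. We show this by a leave-one-out argument, of the kind used in
learning theory \cite{HLW}.

Fix $0\le t\le T$. For a nonempty group $\cE$, let $\cL_\cE$ be the set of its
profiles whose restriction to $\cE\setminus\{j\}$ belongs to
$\cK_{\cE\setminus\{j\},t+1}$ for at least one $j\in\cE$. Then
$|\cL_\cE|\le NSe^{L/2}\le e^L$. For $i\in\cE$, let $q_{\cE,i}(\cdot\mid s)$ be
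the law of the $i$th choice in a uniform element of $\cL_\cE$, given that this
element agrees with $s$ on all $j\in\cE$ with $j<i$. If there is no such
element, take the uniform law on $\{1,\dots,S\}$. For a group $\cB$ define
\begin{equation}
I_{\cB,t}=-\sum_{i\notin\cB}\ln q_{\cB\cup\{i\},i}(s_i\mid s).
\end{equation}
The law in the $i$th term depends on $s$ only through $s_\cB$. By (c), once
$h_t$ is given, it depends on the tables only through $X_\cB$ and $X_i$.

\begin{lemma}\label{loo}
Fix all tables and all maps. Let $\cB$ contain each agent independently with
probability $1/3$. Then
\[
\E_\cB\bigl[I_{\cB,t}\,\mathbf 1\{\cB\text{ is settled at time }t+1\}\bigr]\le2L .
\]
\end{lemma}

\begin{proof}
For $i\notin\cB$, the set $\cB$ is twice as probable as $\cE=\cB\cup\{i\}$. The
expectation therefore equals
\[
2\,\E_\cE\sum_{i\in\cE}\mathbf 1\{\cE\setminus\{i\}\text{ is settled at time }t+1\}
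\,\bigl(-\ln q_{\cE,i}(s_i\mid s)\bigr),
\]
where $\cE$ has the same law as $\cB$. If one of the indicators is nonzero, then
$s_\cE\in\cL_\cE$. In that case the nonnegative terms $-\ln q_{\cE,i}(s_i\mid s)$
add up to $\ln|\cL_\cE|\le L$, by the chain rule.
\end{proof}

\subsection{The critical round}

Put each agent independently into $\cB$, into $\cC$ or into neither, with
probability $1/3$ each. Call $(t,\cB,\cC)$ \emph{critical} if
\begin{enumerate}
\item[(i)] $\cB$ is settled at time $t+1$ and $I_{\cB,t}\le32L$;
\item[(ii)] $\cC$ is not settled at time $t$ and $|\cC|\ge D$.
\end{enumerate}

\begin{lemma}\label{crit}
For all tables and all maps, there is $0\le t\le T$ such that $(t,\cB,\cC)$ is
critical with probability at least $1/32$ over $\cB$ and $\cC$.
\end{lemma}

\begin{proof}
Let $g(t)$ be the probability that $\cB$ is settled at time $t$. Since $g(0)=0$
and $g(T+1)=1$, some $t$ satisfies $g(t)<1/2\le g(t+1)$.

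The indicators of $i\in\cB$ and of $i\in\cC$ have correlation $-1/2$. Expanding
in products of the standardized indicators, we see that any function of $\cB$
and any function of $\cC$ have correlation at most $1/2$ in absolute value. The
probability that $\cB$ is settled at time $t+1$ while $\cC$ is not settled at
time $t$ is thus at least $\frac14-\frac12\cdot\frac14=\frac18$.

By Lemma \ref{loo}, the condition $I_{\cB,t}\le32L$ removes at most $1/16$ of
this. Since $D\le N/4$ and $N$ is large, the condition $|\cC|\ge D$ removes at
most $1/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $G$ be the event $|Xs|^2\le\rho DP$. By Lemma \ref{crit},
\begin{equation}\label{sum}
\Pr(G)\le32\sum_{t=0}^T\E_{\cB,\cC}\,
\Pr\bigl(G\text{ and }(t,\cB,\cC)\text{ is critical}\bigr).
\end{equation}
Fix $t$ and disjoint groups $\cB,\cC$ with $|\cC|\ge D$. We construct a random
bet on $\cC$. It uses only $h_t$, the tables outside $\cC$, the maps for time
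$t+1$ and fresh randomness.

Draw $\hat s_\cB$ uniformly from $\cK_{\cB,t+1}$, or choose it arbitrarily if
this list is empty. For each $i\notin\cB$ and each possible table $Y$, draw
$f_i(Y)$ independently from $q_{\cB\cup\{i\},i}(\cdot\mid\hat s_\cB)$, computed
by replaying $h_t$ with $Y$ in the place of $X_i$. The bet consists of the maps
$f_i$, $i\in\cC$, and of the target
\[
z=-X_\cB\hat s_\cB-\sum_{i\notin\cB\cup\cC}a_{f_i(X_i),i}.
\]

Suppose that the tables and the maps are such that $G$ holds and the triple is
critical. By (i), with probability at least $e^{-33L}$ over the fresh
randomness, $\hat s_\cB=s_\cB$ and $f_i(X_i)=s_i$ for all $i\notin\cB$. In that
case $X_\cC f(X_\cC)-z=Xs$, so the bet wins. By (ii), its profile lies outside
$\cK_{\cC,t}$.

On the other hand, condition on everything used to construct the bet. If
$t\ge1$, then $X_\cC$ is uniform on its cell by (a), and the maps for time $t$
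are still independent of it. When the cell is large, Lemma \ref{lists} shows
that the bet wins with a profile outside $\cK_{\cC,t}$ with probability at most
$13e^{-\gamma P/8}$. If $t=0$, the same bound follows from Lemma \ref{bets} with
$k=1$, because a profile of $\cC$ has squared norm $|\cC|\ge D$.

Comparing the two estimates and using (b), we get
\[
\Pr\bigl(G\text{ and }(t,\cB,\cC)\text{ is critical}\bigr)
\le13e^{33L-\gamma P/8}+e^{-K/2}\le14e^{-\gamma P/16}.
\]
Insert this in \eqref{sum}, average over the seed and the states, and sum over
the at most $P^2$ values of $T$. Since $\rho D=\rho\eps P/\lambda$, the theorem
follows for small $c$.
\end{proof}

The form of the messages entered only through (a), (b) and (c). Suppose that in
each round every agent may send any element of a nontrivial finite abelian group
$\mathbb G$, and that only the sum is published. The same proof then gives the
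same bound on $\sigma^2$ for all $t$ with $t\ln|\mathbb G|\le cP^2$.

\section{Rules which meet the bound}

Both rules use only the first two strategies of each agent. If a profile is held
fixed for $\lceil3P\ln P\rceil$ rounds, then all states occur with probability
at least $1-P^{-2}$, and everybody reads the whole vector of aggregates. We use
at most $\lambda+1\le\sqrt P+1$ such readings, so they all succeed with
probability $1-o(1)$. Here and below, $o(1)$ refers to $P\to\infty$, uniformly
in the other parameters.

\subsection{Reaching the plateau}\label{sec:reach}

Call $V\in\R^P$ \emph{$R$-flat} if $|V|\le R$ and
$\max_\mu|V^\mu|\le RP^{-1/3}$. Consider $n$ vectors whose entries are
independent, centered and bounded by $1$. By the inequalities of Chebyshev and
Hoeffding, their sum is $2\sqrt{nP}$-flat with probability $1-O(1/P)$.

\begin{proof}[Proof of Theorem \ref{reach}]
Let $R_j=2^{1-j}\sqrt{NP}$, and let $J\ge0$ be the first index with
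$R_J\le C_1P/\sqrt\lambda$, where $C_1\ge10^4$ is a large constant. Since
$N\le Pe^\lambda$ and $\sqrt e<2$, we have $J\le\lambda$. Everybody starts with
strategy $1$, and the initial aggregate $V_0$ is $R_0$-flat with probability
$1-o(1)$. If $J=0$ we are done. Otherwise, by the choice of $C_1$, we may assume
that $\lambda$ exceeds any given constant.

Form $J$ disjoint batches of $n=\lfloor N/2\lambda\rfloor\ge N/3\lambda$ agents.
With probability $1-o(1)$, the sum of the first strategies of each batch is
$2\sqrt{nP}$-flat. Condition on first strategies for which this holds.

In phase $j=0,\dots,J-1$ the agents read the current aggregate $V=V_j$. They
stop if it is not $R$-flat, where $R=R_j$. Otherwise they set
\[
d=4R/\sqrt\lambda,\qquad y=V/d,\qquad p=d/n\le40\sqrt\lambda\,e^{-\lambda/2},
\]
and each agent $i$ of batch $j$ switches for good to strategy $2$ with
probability
\begin{equation}\label{switch}
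\min(1,pW_i),\qquad W_i=\prod_{\mu=1}^P\bigl(1-y^\mu a^\mu_{2,i}\bigr).
\end{equation}
Note that $|y|^2\le\lambda/16$ and $|y^\mu|\le1/2$. Let $\chi_i$ indicate a
switch, so that $V_{j+1}=V+\sum_i\chi_i(a_{2,i}-a_{1,i})$. We show that
$V_{j+1}$ is likely to be $R/2$-flat.

The second strategies of the batch are independent of the past. Hence
$\E W_i=1$ and $\E[W_ia_{2,i}]=-y$. Without the cutoff in \eqref{switch}, the
mean of $\sum_i\chi_ia_{2,i}$ would be exactly $-V$. To bound the effect of the
cutoff, let $W'$ be the product $W_i$ without its $\mu$th factor. Averaging
first over $a^\mu_{2,i}$, we find
\[
\bigl|\E[(pW_i-1)_+\,a^\mu_{2,i}]\bigr|
\le|y^\mu|\,\E\bigl[pW'\mathbf 1\{pW'\ge\tfrac23\}\bigr]
\le\tfrac32|y^\mu|p^2e^{\lambda/16}\le\tfrac18\,p|y^\mu| .
\]
So $V+\E\sum_i\chi_ia_{2,i}$ is $R/8$-flat. Since $\E\chi_i\le p$ does not
depend on $i$, the vector $\E\sum_i\chi_ia_{1,i}$ is $2p\sqrt{nP}$-flat, and
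$2p\sqrt{nP}\le14R\sqrt{P/N}\le R/8$.

It remains to bound $Z=V_{j+1}-\E V_{j+1}$. Each $Z^\mu$ is a sum of independent
centered terms, bounded by $4$, with total variance at most $4d$. By Markov's
inequality,
\[
\Pr(|Z|>R/4)\le256P/(R\sqrt\lambda).
\]
Since $R>C_1P/\sqrt\lambda$ and $\lambda\le\sqrt P$, Bernstein's inequality
gives $\Pr(|Z^\mu|>RP^{-1/3}/4)\le2\exp(-P^{1/3}/11)$. Outside these events
$V_{j+1}$ is $R/2$-flat.

Summed over the phases, the failure probability is at most
$512/C_1+o(1)<0.1$. Otherwise $V_J$ is $C_1P/\sqrt\lambda$-flat, and the agents
keep their final profile.
\end{proof}

This rule moves at most half of the agents. Of the others it requires only that
their contribution stay fixed, be independent of the tables of the batches, and
leave $V_0$ flat.

\subsection{Leaving the plateau}

Write $a_{1,i}=\omega_i+\xi_i$ and $a_{2,i}=\omega_i-\xi_i$. A committee of $n$
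agents contributes $b+\Xi x$, where $b=\sum_i\omega_i$, the matrix $\Xi$ has
columns $\xi_i$, and $x\in\{\pm1\}^n$ records the choices. The entries of $\Xi$
are independent. They equal $0$ with probability $1/2$ and are fair signs
otherwise.

\begin{lemma}\label{exist}
For large $P$ and $1\le\kappa\le\frac1{10}\ln P$, there is an integer $n$ with
$P\le n\le C_2\kappa P$, where $C_2$ is an absolute constant, such that every
fixed $C_1P$-flat vector $v$ satisfies
\[
\E\min_x|v+\Xi x|^2\le e^{-\kappa}P^2/100 .
\]
\end{lemma}

The proof is in Appendix \ref{app:exist}.

\begin{proof}[Proof of Theorem \ref{leave}]
Form a committee of this size $n\le N/2$. The rule has three stages.

\emph{The committee discloses $\Xi$.} This is the coin-weighing scheme of
Erd\H os and R\'enyi \cite{ER}. For $4MP$ rounds, with $M=\lceil6n/\ln n\rceil$,
the committee plays independent uniform vectors $x$ taken from the shared seed,
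while the others play strategy $1$. With probability $1-o(1)$ each state occurs
at least $2M$ times. Subtracting the observations in pairs gives the products of
each row of $\Xi$ with $M$ independent vectors $x-x'$.

Two candidate rows differ by a vector in $\{-2,\dots,2\}^n$. If it has $w\ge1$
nonzero entries, it is orthogonal to $x-x'$ with probability at most
$2^{-w}\binom{w}{\lfloor w/2\rfloor}\le\min(\frac12,w^{-1/2})$ \cite{Erdos}.
Treating $w\le n^{2/3}$ and $w>n^{2/3}$ separately, we see that some row is left
undetermined with probability at most
\[
P\bigl[(5n)^{n^{2/3}}2^{-M}+5^nn^{-M/3}\bigr]=o(1).
\]

\emph{The others reach the plateau.} Everybody can now subtract $\Xi x$ from the
aggregate. The rule of Section \ref{sec:reach} is applied to the remainder, with
batches outside the committee. The starting vector is $b$ plus the first
strategies of the non-members, and it is $R_0$-flat with probability $1-o(1)$.
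Let $v$ be the outcome when all readings are correct. It is $C_1P$-flat with
probability at least $0.9$, and it depends on the committee's tables only
through $b$.

\emph{The committee optimizes.} It reads $v$ and from then on plays the
lexicographically first minimizer of $|v+\Xi x|$. The three stages take
$O(\kappa P^2/\ln P)$ rounds.

To apply Lemma \ref{exist} we must remove the dependence between $b$ and $\Xi$.
Let $k_\mu$ be the number of nonzero entries in row $\mu$ of $\Xi$. Given $v$,
$b$ and these numbers, the rows have independent uniform supports and
independent fair signs. Draw independent $k'_\mu\sim{\rm Bin}(n,1/2)$. Obtain
$\Xi'$ by erasing nonzero entries, or by inserting fair signs, at uniformly
chosen places until row $\mu$ has $k'_\mu$ nonzero entries. Then $\Xi'$ has the
law of $\Xi$ and is independent of $v$.

With probability $1-o(1)$, each row of $\Xi-\Xi'$ has at most $n^{0.6}$ nonzero
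entries. Given their positions, these are independent fair signs, so
$\E\exp(|(\Xi-\Xi')x|^2/4n^{0.6})\le2^{P/2}$ for every $x$. A union bound gives,
with probability $1-o(1)$,
\[
\max_x|(\Xi-\Xi')x|^2\le8n^{1.6}\le e^{-\kappa}P^2/4 .
\]
When $v$ is flat, Lemma \ref{exist} gives
$\min_x|v+\Xi'x|^2\le e^{-\kappa}P^2/4$ with probability at least $0.96$. By the
triangle inequality, $\sigma^2\le e^{-\kappa}P$ with total probability at least
$0.86-o(1)$.
\end{proof}

\section{Discussion}

Ref.~\cite{MCZ} traced the inefficiency of naive agents to their neglect of
market impact. Theorem \ref{lower} identifies a second source of inefficiency,
which no change of behavior removes. For fixed $\alpha\le1$ it gives
$\sigma^2/N\ge c\alpha/\ln(e/\alpha)$ at every finite value of the continuum
time $\tau=t/P$ of that paper, and indeed up to $\tau$ of order $P/\ln P$.

The cause is aggregation. Suppose that individual actions were published. Agents
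could play each of their strategies in turn for $\lceil3P\ln P\rceil$ rounds.
With high probability all tables would then be known, and the agents could move
to the best equilibrium at once. For small fixed $\alpha$, publishing only the
sum raises the time needed from $O(P\ln P)$ to order $P^2/\ln P$ at least.
Adding agents does little to help, since $N$ enters both the height and the
duration in Theorem \ref{lower} only through a logarithm.

The scope of these results is limited in several ways. Theorem \ref{lower} says
nothing about $t\to\infty$ in a game of fixed size. It requires that agents
choose before the state is known, so it does not cover endogenous information.
Its constant depends on $S$ and has not been optimized. The rules of Theorems
\ref{reach} and \ref{leave} are conventions, and we do not claim that it is in
each agent's interest to follow them. Finally, we have not shown that the rate
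of descent beyond the plateau in Theorem \ref{leave} is optimal. A proof of this
would close the remaining factor $\ln\ln(N/P)$.

\appendix
\section{Appendix: Two calculations}

\subsection{Many bets: proof of Lemma \ref{bets}}\label{app:bets}

\emph{An inequality for fair signs.} If $\sum_ju_ju_j^{\sf T}\preceq I$ and the
$\zeta_j$ are independent fair signs, then for every $z$
\begin{equation}\label{signs}
\E\exp\Bigl(-\tfrac14\Bigl|z+\sum_j\zeta_ju_j\Bigr|^2\Bigr)
\le\exp\Bigl(-\tfrac18\sum_j|u_j|^2\Bigr).
\end{equation}
To see this, put $\Sigma_j=2I+2\sum_{l\le j}u_lu_l^{\sf T}$ and
$g_j(z)=\exp(-z^{\sf T}\Sigma_j^{-1}z/2)$. Let
$\tau=u_j^{\sf T}\Sigma_{j-1}^{-1}u_j$, which lies in $[|u_j|^2/4,\,1/2]$, and
let $y=u_j^{\sf T}\Sigma_{j-1}^{-1}z$. The Sherman--Morrison formula gives
$g_j(z)=g_{j-1}(z)e^{y^2/(1+2\tau)}$. Hence
\[
\E g_{j-1}(z+\zeta_ju_j)=g_{j-1}(z)\,e^{-\tau/2}\cosh y\le e^{-|u_j|^2/8}g_j(z).
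\]
Integrating out the signs in order proves \eqref{signs}.

\emph{Geometry.} Let $f^1,\dots,f^k$ be the maps of the bets, and let $Z$ be the
$P\times k$ matrix of their targets. The \emph{label} of agent $i$ is
$(f^1_i(X_i),\dots,f^k_i(X_i))$. Given the labels, the tables are still
independent, and the matrix $Q$ whose columns are the $k$ profiles is fixed.

Suppose that the distance condition holds. The diagonal entries of
$(Q^{\sf T}Q)^{-1}$ are the inverse squared distances of the columns from the
span of the others, so its trace is at most $k/D$. (This is the negative second
moment identity of \cite{TV}.) Hence $Q^{\sf T}Q$ has $h\ge k/2$ eigenvalues
that are at least $D/2$. Take corresponding orthonormal eigenvectors, divide
each by the square root of its eigenvalue, and collect them in a $k\times h$
matrix $M$. Then $U=QM$ has orthonormal columns. If all bets win,
\begin{equation}\label{win}
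\Delta:=\|XU-ZM\|_F^2\le(2/D)\,k\rho DP\le4\rho hP .
\end{equation}
Let $w_i$ be the sum of the squared norms of the $S$ rows of $U$ that belong to
agent $i$. Then $w_i\le S$ and $\sum_iw_i=h$.

\emph{Most rows remain random.} Let $p_i^\mu$ be the law of row $\mu$ of $X_i$,
given the label of $i$ and the earlier rows of $X_i$. Call this row \emph{fair}
if $p_i^\mu\ge2^{-S-1}$ at every point of $\{\pm1\}^S$. Let $b_i$ be the number
of rows of $X_i$ that are not fair.

If the label of $i$ has probability $\pi$, then the actual rows $\zeta^\mu$
satisfy
\[
\prod_\mu\bigl(2^{-S}/p_i^\mu(\zeta^\mu)\bigr)^{1/2}=\pi^{1/2}.
\]
The conditional mean of the $\mu$th factor is
$1-\frac12\sum_\zeta(p_i^\mu(\zeta)^{1/2}-2^{-S/2})^2$. It is at most $1$, and
for a row that is not fair it is at most $e^{-\gamma_2}$, where
$\gamma_2=2^{-S-1}(1-2^{-1/2})^2$. Therefore
$\E[e^{\gamma_2b_i}\mid\text{label}]\le\pi^{-1/2}$. There are at most $S^k$
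labels, so $\E e^{\gamma_2b_i}\le S^{k/2}$.

Call $i$ \emph{bad} if $b_i>P/4$. These events are independent, and each has
probability at most $S^{k/2}e^{-\gamma_2P/4}$. If $\gamma\le\gamma_2/64S$, then
$NS^{k/2}\le e^{\gamma_2P/8}$. So the probability that at least $k/8S$ agents
are bad is at most
\begin{equation}\label{bad}
\bigl(e^{-\gamma_2P/8}\bigr)^{\lceil k/8S\rceil}\le e^{-\gamma kP}.
\end{equation}
Otherwise $\sum_iw_ib_i\le hP/4+kP/8\le hP/2$.

\emph{Conclusion.} Condition on labels which satisfy the distance condition, and
expose the rows in order. A fair row can be generated by tossing a coin and, on
heads, drawing $S$ independent fair signs. Apply \eqref{signs} to the signs
drawn in this way, and then average over the coins. The conditional mean of
$\exp(-\frac14|(XU-ZM)^\mu|^2)$ is at most
\[
\prod_{i:\ \text{row $\mu$ fair}}\frac{1+e^{-w_i/8}}2
\le\exp\Bigl(-\gamma_1\sum_{i:\ \text{row $\mu$ fair}}w_i\Bigr),
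\qquad\gamma_1=-\frac1S\ln\frac{1+e^{-S/8}}2,
\]
where we used convexity and $w_i\le S$. Whether a row is fair is known before it
is exposed. It follows that
\[
\E\Bigl[\exp\Bigl(-\Delta/4+\gamma_1\sum_iw_i(P-b_i)\Bigr)\Bigm|\text{labels}\Bigr]\le1 .
\]
Take $\rho=\gamma_1/4$. If \eqref{win} holds and fewer than $k/8S$ agents are
bad, the exponent is at least $\gamma_1hP/4\ge\gamma_1kP/8$. Markov's inequality
and \eqref{bad} prove the lemma with $\gamma=\min(\gamma_1/8,\gamma_2/64S)$.
\qed

\subsection{The committee's optimum: proof of Lemma \ref{exist}}\label{app:exist}

The tools are standard: a second moment computation for Gaussian discrepancy
\cite{TMR}, boosted by concentration as in \cite{Frieze}, and Lindeberg's
replacement method \cite{Chat}. Because of the target $v$, we treat the columns
in blocks of increasing size.

\emph{One Gaussian block.} Let $G$ be a standard Gaussian $P\times n$ matrix
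with $n=\ell P$ and $2\le\ell\le P$. Let $|v|^2=BP^2$ with $B\le\ell$. We claim
that, with probability at least $1-e^{-\sqrt P/2}$,
\begin{equation}\label{block}
P^{-2}\min_x|v+Gx|^2\le24\ell e^{-\ell/2}+12B^2/\ell^2+12\ell P^{-1/2}.
\end{equation}

Put $\theta=2e^{-\ell/2}$ and $a=B/\ell\le1$. Define $Y_x=(v+Gx)/\sqrt n$ and
$W_x=\exp(-|Y_x|^2/2\theta)$. Under the law tilted by $W_x$, the mean of
$|Y_x|^2$ is at most $(\theta+\theta^2a)P\le2\theta P$. So the event
$|Y_x|^2\le4\theta P$ carries at least half of $\E W_x$.

For two sign vectors with overlap $q=x\cdot x'/n$, put $r=q/(1+\theta)$. A
Gaussian integral gives
\[
\frac{\E W_xW_{x'}}{(\E W_x)^2}
=(1-r^2)^{-P/2}\exp\frac{aPr}{(1+\theta)(1+r)}
\le\exp\bigl(nq^2/4+aP|q|\bigr).
\]
Here we used $-\ln(1-r^2)\le q^2\ln(1+1/\theta)\le q^2\ell/2$, which follows
from convexity in $q^2$. For uniform $x,x'$, each value of $q$ has probability
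at most $e^{-nq^2/2}$. The average of the ratio is thus at most
$(n+1)e^{a^2P^2/n}$. The second moment method, applied to
$\sum_xW_x\mathbf 1\{|Y_x|^2\le4\theta P\}$, yields
\[
\Pr\bigl(\min_x|Y_x|^2\le4\theta P\bigr)\ge e^{-a^2P^2/n}/(4n+4).
\]

Now $\min_x|Y_x|$ is a $1$-Lipschitz function of $G$. Applying Gaussian
concentration to both tails, we find that with probability at least
$1-e^{-\sqrt P/2}$
\[
\min_x|Y_x|\le2\sqrt{\theta P}+\bigl(2a^2P^2/n+2\ln(4n+4)\bigr)^{1/2}+P^{1/4}.
\]
Squaring gives \eqref{block} for large $P$.

\emph{Iteration.} Start from the vector $\sqrt2\,v$, for which $B\le2C_1^2$.
Apply \eqref{block} to independent blocks with $\ell_j=2^j\ell_0$, using the
residual of each block as the target of the next. Stop after the first $j\ge0$
with $2^j\ge\kappa$. This defines the total number of columns,
$n\le4\ell_0\kappa P$.

If the integer constant $\ell_0$ is large, then by induction the residual after
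block $j$ has $B\le e^{-2^j}/100$. Indeed each term of \eqref{block} is at most
one third of this value. For the last term we use
$e^{-2^j}\ge e^{-2\kappa}\ge P^{-1/5}$. By the Cauchy--Schwarz inequality, the
event that some block fails contributes $o(1)$ to the expectation. For the whole
matrix we thus have
\begin{equation}\label{gauss}
\E\min_x|v+Gx/\sqrt2|^2\le e^{-\kappa}P^2/200+o(1).
\end{equation}

\emph{Replacement.} The entries of $G/\sqrt2$ and of $\Xi$ have the same first
two moments. For a $P\times n$ matrix $M$, put $A=v+Mx$ and
\[
F(M)=-\beta^{-1}\ln\sum_xe^{-\beta|A|^2}.
\]
This differs from $\min_x|A|^2$ by at most $n/\beta$. Its third derivative with
respect to $M_{\mu i}$ is $\beta^2$ times the third cumulant of $2A^\mu x_i$
under the Gibbs measure. In absolute value it is therefore at most
$64\beta^2\langle|A^\mu|^3\rangle$.

Deleting the factor $e^{-\beta(A^\mu)^2}$ from the Gibbs weight can only
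increase this average, since that factor decreases with $|A^\mu|$. The resulting
measure does not depend on row $\mu$. By Taylor's formula, replacing one entry
of that row changes $\E F$ by $O(\beta^2(|v^\mu|^3+n^{3/2}))$.

Flatness gives $\sum_\mu|v^\mu|^3=O(P^{8/3})$, and $n=O(P\ln P)$. Replacing all
entries thus changes the expected minimum by $O(n/\beta+\beta^2nP^{8/3})$. With
$\beta=P^{-8/9}$ this is $O(P^{17/9}\ln P)$, which is negligible compared with
$e^{-\kappa}P^2\ge P^{1.9}$. Together with \eqref{gauss}, this proves the lemma.
\qed

\end{document}
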